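\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\2}{\mathbf{2}}
\newcommand{\NAE}{\mathbf{NAE}}
\newcommand{\CF}{\mathbf{CF}}
\newcommand{\LO}{\mathbf{LO}}
\newcommand{\NP}{\textsf{NP}}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\out}{out}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Limits of chains of minors for approximate\\ graph and hypergraph colourings}
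\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y derived the hardness of three kinds of approximate hypergraph colouring from one criterion: a bounded set of coordinates can be selected in every polymorphism so that, along every chain of minors of some fixed length, two of the selected sets meet. We study the least length that works, which we call the depth, when $k$ colours are promised and $\ell$ are allowed.

Firstly, we show that for graphs no length works once $\ell\geq k2^{k-1}$. Thus the criterion cannot prove that $12$-colouring a $3$-colourable graph is \NP-hard, although this problem is now known to be \NP-hard.

Secondly, we show that nonmonochromatic colouring of $r$-uniform hypergraphs has depth exactly $\lfloor \ell/k\rfloor$, for all $r\geq3$ and $2\leq k\leq\ell$.

Thirdly, we show that conflict-free and linearly-ordered colouring have depth $1$ for $r\geq4$ and $3\leq k\leq\ell$, and that linearly-ordered colouring has finite depth also for $r=3$, $k\geq3$ and for $r\geq6$, $k=2$. Hence, for each of the three kinds of colouring and each $k\geq3$, the criterion applies to all $\ell\geq k$ if and only if $r\geq3$.
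\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Graph colouring}
In approximate graph colouring, one is given a $k$-colourable graph and must colour it with $\ell$ colours, where $3\leq k\leq\ell$ are constants. Until recently, \NP-hardness was known only up to $\ell=2k-1$~\cite{BBKO21} and, for $k\geq4$, up to $\ell=\binom{k}{\lfloor k/2\rfloor}-1$~\cite{KOWZ23}. In 2026 it was established for all constants by Fei, Minzer, and Wang~\cite{FMW26}, and by a different argument in a preprint of OpenAI~\cite{OAI26}.

The hypergraph versions of the problem have much shorter hardness proofs. Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y~\cite{NVWZ25} treated nonmonochromatic (NAE), conflict-free (CF), and linearly-ordered (LO) colourings with a single combinatorial criterion. One of their motivations was that ideas from these variants might transfer to graphs. We ask how far that criterion reaches, and whether its parameters can be improved where it does apply.

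\paragraph{Promise CSPs}
A \emph{relational structure} $\A=(A,R^\A)$ consists here of a finite set and one $r$-ary relation on it. We write $\A\to\B$ if some map $A\to B$ sends every tuple of $R^\A$ into $R^\B$. Such a pair $(\A,\B)$ is a \emph{template}, and $\PCSP(\A,\B)$ is the problem of distinguishing inputs $\X$ with $\X\to\A$ from inputs with $\X\not\to\B$.

For $r\geq2$, the structures $\NAE^r_k$, $\CF^r_k$, and $\LO^r_k$ have universe $\{0,\dots,k-1\}$. Their relations consist of the $r$-tuples that, respectively, are not constant, contain some value exactly once, and contain their maximum exactly once. We have $\LO^r_k\to\CF^r_k\to\NAE^r_k$ and $\CF^3_k=\NAE^3_k$. For $r=2$, all three are the clique $K_k$.

\paragraph{Chains of minors}
A \emph{polymorphism} of $(\A,\B)$ is a function $f:A^n\to B$ such that, for every $r\times n$ matrix with columns in $R^\A$, applying $f$ to the rows gives a tuple of $R^\B$. The set of polymorphisms is $\Pol(\A,\B)$. For $\pi:[n]\to[n']$, the function $g(y)=f(y\circ\pi)$ is a \emph{minor} of $f$, written $f\xrightarrow{\pi}g$; it is again a polymorphism. An \emph{$m$-chain} is a sequence of polymorphisms
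\[
f_0\xrightarrow{\pi_{0,1}}f_1\xrightarrow{\pi_{1,2}}\cdots\xrightarrow{\pi_{m-1,m}}f_m ,
\]
and $\pi_{i,j}$ denotes the composite map from the coordinates of $f_i$ to those of $f_j$.

\begin{definition}
A \emph{$\kappa$-selection} assigns to every $f\in\Pol(\A,\B)$ a set $\sel(f)$ of at most $\kappa$ of its coordinates. It is \emph{consistent} on a chain if $\pi_{i,j}(\sel(f_i))\cap\sel(f_j)\neq\varnothing$ for some $i<j$. We let $\dep(\A,\B)$ be the least $m\geq1$ such that, for some constant $\kappa$, some $\kappa$-selection is consistent on all $m$-chains. If there is no such $m$, the depth is $\infty$.
\end{definition}

The criterion used in~\cite{NVWZ25} is due to Brandts, Wrochna, and \v{Z}ivn\'y.

\begin{theorem}[\cite{BWZ21}]\label{thm:bwz}
If $\dep(\A,\B)$ is finite, then $\PCSP(\A,\B)$ is \NP-hard.
\end{theorem}

Depth $1$ corresponds to a reduction from ordinary Gap Label Cover, and depth $m$ to a reduction from its version with $m+1$ layers. Barto and Kozik~\cite{BK22} gave a proof of Theorem~\ref{thm:bwz} that avoids the PCP theorem. All the hardness proofs in~\cite{NVWZ25} use chains of length $\ell$ and selections of size exponential in $\ell$.

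Our main result is that the criterion does not extend to graphs.

\begin{restatable}{theorem}{thmgraphs}\label{thm:graphs}
$\dep(K_k,K_\ell)=\infty$ for all $k\geq3$ and $\ell\geq k2^{k-1}$.
\end{restatable}

We know of two earlier results in this direction. Barto, Bul\'in, Krokhin, and Opr\v{s}al~\cite{BBKO21} obtained hardness for $\ell=2k-1$ by a gadget reduction from NAE colouring, which shows that the depth is finite in that case. They also showed that no such reduction exists for $\ell=2k$, because of an Ol\v{s}\'ak polymorphism. That excludes one source of hardness, but not the criterion itself. Banakh and Kozik~\cite{BK24} exhibited a Boolean template that is \NP-hard and has infinite depth. By Theorem~\ref{thm:graphs} and~\cite{FMW26}, the template $(K_3,K_{12})$ has the same two properties.

The graph colouring proof in~\cite{OAI26} also uses chains, but it selects coordinates for whole subchains and compares them in the last layer. Theorem~\ref{thm:graphs} shows that it cannot be simplified to an application of Theorem~\ref{thm:bwz}.

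\paragraph{Nonmonochromatic colourings}
Dinur, Regev, and Smyth~\cite{DRS05} proved that $\PCSP(\NAE^3_2,\NAE^3_\ell)$ is \NP-hard for every $\ell\geq2$, using a number of layers that grows with $\ell$. The number still grows in the shorter proofs of~\cite{Wro22,NVWZ25}. We show that this is forced, and determine the depth exactly.

\begin{restatable}{theorem}{thmnae}\label{thm:nae}
$\dep(\NAE^r_k,\NAE^r_\ell)=\lfloor\ell/k\rfloor$ for all $r\geq3$ and $2\leq k\leq\ell$.
\end{restatable}

The lower bound also holds for $r=2$, and for the more permissive injective criterion of~\cite{BK24}; see Section~\ref{sec:extend}.

\paragraph{Conflict-free colourings}
The central new result of~\cite{NVWZ25} is the hardness of CF and LO colouring for $r\geq4$ and $k\geq3$. In contrast with NAE colouring, these problems need no extra layers, and selections of linear size suffice.

\begin{restatable}{theorem}{thmcf}\label{thm:cf}
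For all $r\geq4$ and $3\leq k\leq\ell$, the templates $(\CF^r_k,\CF^r_\ell)$ and $(\LO^r_k,\LO^r_\ell)$ have depth $1$, witnessed by an $(r-2)\ell$-selection.
\end{restatable}

For CF colouring with $k=2$, the case $r=3$ is Theorem~\ref{thm:nae} and the case $r=4$ is solvable in polynomial time~\cite{NVWZ25}. For $r\geq5$ we have $\Pol(\CF^r_2,\CF^r_\ell)\subseteq\Pol(\CF^3_2,\CF^3_\ell)$~\cite[Section~2]{NVWZ25}, so the depth is at most $\lfloor\ell/2\rfloor$.

\paragraph{Linearly-ordered colourings}
The LO cases not treated in~\cite{NVWZ25} are those with $r=3$ or $k=2$. One might expect an obstruction like Theorem~\ref{thm:graphs} there as well. In most of these cases there is none.

\begin{restatable}{theorem}{thmlo}\label{thm:lo}
\textup{(i)} $\dep(\LO^3_k,\LO^3_\ell)\leq\lfloor(\ell-1)/2\rfloor$ for all $3\leq k\leq\ell$.\\
\textup{(ii)} $\dep(\LO^r_2,\LO^r_\ell)\leq\ell$ for all $r\geq6$ and $\ell\geq2$.
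\end{restatable}

By Theorem~\ref{thm:bwz}, these templates are \NP-hard. For $r=3$, hardness was conjectured in~\cite{BBB21}. It follows for $k\geq4$ from the hardness of graph colouring and was proved for $(k,\ell)=(3,4)$ in~\cite{FNOTW25}, for $(k,\ell)=(2,3)$ in~\cite{KV25}, and for all $k\geq3$ under the Rich 2-to-1 Conjecture in~\cite{BBN26}. For $k=2$ and $r\geq\ell+2$ it was proved in~\cite{NZ23}. The purpose of Theorem~\ref{thm:lo} here is to locate the boundary of the criterion, and we claim no priority for its hardness consequences. Together, the four theorems give this boundary for $k\geq3$.

\begin{corollary}
Let $k\geq3$ and $r\geq2$, and let $\mathbf{C}$ be any of $\NAE$, $\CF$, $\LO$. Then $(\mathbf{C}^r_k,\mathbf{C}^r_\ell)$ has finite depth for every $\ell\geq k$ if and only if $r\geq3$.
\end{corollary}

\section{Preliminaries}\label{sec:prelims}

We view tuples as functions on the set of coordinates, and allow any finite set of coordinates, identified with $[n]$ in a fixed way. The tuple $\1_S$ is $1$ on $S$ and $0$ elsewhere, and $\2_S=2\cdot\1_S$. A selection that is consistent on all $m$-chains is also consistent on all longer chains.

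A \emph{minion homomorphism} is a map $\xi:\Pol(\A,\B)\to\Pol(\A',\B')$ that preserves arities and commutes with taking minors. Inclusions are examples. If $\A'\to\A$ and $\B\to\B'$, then composing with these two homomorphisms gives another example.

\begin{lemma}\label{lem:mono}
If there is a minion homomorphism $\Pol(\A,\B)\to\Pol(\A',\B')$, then $\dep(\A,\B)\leq\dep(\A',\B')$, with the same bound on the size of the selection.
\end{lemma}
\begin{proof}
The map $\xi$ sends chains to chains, so we can select $\sel(\xi(f))$ for $f$.
\end{proof}

Our upper bounds use the chromatic number of Kneser graphs and hypergraphs.

\begin{theorem}[\cite{Lov78,AFL86}]\label{thm:afl}
Let $s\geq2$ and $1\leq h\leq n/s$. If the $h$-element subsets of $[n]$ are coloured with fewer than $\frac{n-s(h-1)}{s-1}$ colours, then some $s$ pairwise disjoint ones have the same colour.
\end{theorem}

Both parts of the next lemma are implicit in~\cite{NVWZ25}. Part~(ii) is the easy case of Hedetniemi's conjecture used there. The sets it provides may be empty.

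\begin{lemma}\label{lem:kneser}
Let $R$ be a finite set, $M\geq1$, and $s\geq2$.
\begin{enumerate}
\item[(i)] If all subsets of $R$ are coloured with $M$ colours, then there are pairwise disjoint $P_1,\dots,P_s\subseteq R$ of the same colour that leave at most $(s-1)M$ elements of $R$ uncovered.
\item[(ii)] If all pairs $(i,P)$ with $i\in[M+1]$ and $P\subseteq R$ are coloured with $M$ colours, then there are $(i,P)$ and $(j,Q)$ of the same colour with $i\neq j$, $P\cap Q=\varnothing$, and $|R\setminus(P\cup Q)|\leq M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $n=|R|$. If $n\leq(s-1)M$, take every $P_i$ to be empty. Otherwise put $h=\lceil(n-(s-1)M)/s\rceil$. Then $1\leq h\leq n/s$ and $n-s(h-1)>(s-1)M\geq n-sh$, so Theorem~\ref{thm:afl} applies.

For (ii), give each $P$ a colour that occurs on $(i,P)$ for two values of $i$, and apply (i) with $s=2$. Each of the resulting sets $P,Q$ comes with two indices, so we can choose $i\neq j$.
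\end{proof}

A family of sets is \emph{$(q,\beta)$-spread} if every set of size at most $q\beta$ is disjoint from some member of size at most $\beta$. A family containing $\varnothing$ is always spread. From any list of at most $q$ such families, repetitions allowed, we can greedily choose pairwise disjoint members of size at most $\beta$, one from each. A family that is not $(q,\beta)$-spread has a \emph{blocker}: a set of size at most $q\beta$ that meets every member of size at most $\beta$.

\section{Proofs of the depth bounds}

\subsection{Graph colouring has infinite depth}\label{sec:graphs}

We build polymorphisms whose coordinates sit at the nodes of a tree. A bounded selection misses most subtrees of the root. We pass to such a subtree by merging everything outside it into one coordinate, which the next selection is unlikely to contain. Collapsing a selection in this way is also the mechanism in~\cite[Section~3.2]{BK24}. The difficulty is to support arbitrarily many such steps with a fixed number of colours. For this we use sets of values as colours, as one does when colouring arc digraphs (see~\cite{KOWZ23}).

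Fix $k$ and an integer $D\geq2$. We consider words over the alphabet $[D]$, and write $\epsilon$ for the empty word. For $h\geq0$, let
\[
V_h=\{(w,i)\mid w\text{ is a word of length at most }h,\ i\in[D]\}.
\]
Let $V_h(w)$ be the set of coordinates whose word has prefix $w$; it is empty if $|w|>h$. For a tuple $x:V_h\to\{0,\dots,k-1\}$, let $\out_x(w)$ be the set of values that $x$ takes outside $V_h(w)$. A word $w$ of length at most $h$ is \emph{dominant} for $x$ if $|\out_x(w)|\leq1$. The empty word is always dominant.

Suppose that $w$ and $w'$ are dominant and neither is a prefix of the other. Then the complements of $V_h(w)$ and $V_h(w')$ cover $V_h$, and both contain $(\epsilon,1)$, so $x$ is constant. Hence the dominant words of a nonconstant $x$ are totally ordered by the prefix relation. Let $w(x)$ be the longest one, and put
\[
T(x)=\bigcap_{p\in[D]}\out_x(w(x)p).
\]
Thus $T(x)$ consists of the values of $x$ that are not confined to the subtree of a single child of $w(x)$. If $x$ is constant with value $c$, put $w(x)=\epsilon$ and $T(x)=\{c\}$. Define
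\[
F_h(x)=\bigl(T(x),\ x(w(x),1)\bigr).
\]
The second component belongs to the first, so all the functions $F_h$ take values in one set of size $k2^{k-1}$. We identify this set with the vertex set of a clique.

\begin{lemma}\label{lem:treepol}
$F_h\in\Pol(K_k,K_{k2^{k-1}})$ for every $h\geq0$.
\end{lemma}
\begin{proof}
Let $x$ and $x'$ differ in every coordinate. We must show that $F_h(x)\neq F_h(x')$. If one of them is constant, then its value does not occur in the other, so $T(x)\neq T(x')$. Assume that both are nonconstant, and let $w=w(x)$ and $w'=w(x')$. If $w=w'$, then the second components differ.

Otherwise, by symmetry, we may assume that $w'$ is not a prefix of $w$. In particular $w'\neq\epsilon$, so $x'$ takes the single value $c=x'(\epsilon,1)$ outside $V_h(w')$. It follows that $c\in T(x')$, and that $x$ does not take the value $c$ outside $V_h(w')$. We show that $c\notin T(x)$.

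If $w$ is a proper prefix of $w'$, then $V_h(w')\subseteq V_h(wp)$ for some $p\in[D]$. Hence $c\notin\out_x(wp)$, as required.

If $w$ is not a prefix of $w'$, then both $V_h(w')$ and $(\epsilon,1)$ lie outside $V_h(w)$, where $x$ is constant. So $x$ equals $x(\epsilon,1)\neq c$ on $V_h(w')$. Hence $c$ does not occur in $x$ at all.
\end{proof}

For $h\geq1$ and $p,s\in[D]$, define $\sigma_{p,s}:V_h\to V_{h-1}$ as follows. It sends each $(pw,i)$ to $(w,i)$, and it sends every coordinate outside $V_h(p)$ to $(\epsilon,s)$.

\begin{lemma}\label{lem:treeminor}
$F_h\xrightarrow{\sigma_{p,s}}F_{h-1}$ for all $p,s\in[D]$.
\end{lemma}
\begin{proof}
Let $x=y\circ\sigma_{p,s}$. If $y$ is constant, then $x$ is constant with the same value. Otherwise $x$ is nonconstant, since it contains a copy of $y$. The word $p$ is dominant for $x$, so $w(x)$ begins with $p$.

For every nonempty word $u$, the coordinate $(\epsilon,s)$ lies outside $V_{h-1}(u)$. Therefore $\sigma_{p,s}$ maps the complement of $V_h(pu)$ onto the complement of $V_{h-1}(u)$, and
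\[
\out_x(pu)=\out_y(u).
\]
This gives first $w(x)=p\,w(y)$, and then $T(x)=T(y)$. Finally, $x(p\,w(y),1)=y(w(y),1)$. Hence $F_h(x)=F_{h-1}(y)$.
\end{proof}

\begin{lemma}\label{lem:random}
Choose $p_1,s_1,\dots,p_m,s_m\in[D]$ uniformly and independently. Every fixed $\kappa$-selection is consistent on the $m$-chain
\[
F_m\xrightarrow{\sigma_{p_m,s_m}}F_{m-1}\longrightarrow\cdots\xrightarrow{\sigma_{p_1,s_1}}F_0
\]
with probability at most $2m\kappa/D$.
\end{lemma}
\begin{proof}
For each $h\in[m]$, consider the two events
\[
\sel(F_h)\cap V_h(p_h)\neq\varnothing\qquad\text{and}\qquad(\epsilon,s_h)\in\sel(F_{h-1}).
\]
The functions $F_h$, and hence their selected sets, do not depend on the random choices. The $D$ sets $V_h(p)$ are disjoint. So each event has probability at most $\kappa/D$.

Suppose that none of these $2m$ events occurs. Then $\sigma_{p_h,s_h}$ sends all of $\sel(F_h)$, as well as every coordinate of the form $(\epsilon,i)$, to $(\epsilon,s_h)$. By induction, for $h'\geq h$ the image of $\sel(F_{h'})$ in $V_{h-1}$ is contained in $\{(\epsilon,s_h)\}$. It is therefore disjoint from $\sel(F_{h-1})$.
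\end{proof}

\thmgraphs*
\begin{proof}
Let $m$ and a $\kappa$-selection be given, and take $D>2m\kappa$. By Lemma~\ref{lem:treepol}, the functions $F_h$ are polymorphisms of $(K_k,K_\ell)$. By Lemmas~\ref{lem:treeminor} and~\ref{lem:random}, the selection is inconsistent on some $m$-chain.
\end{proof}

\subsection{Depth of promise nonmonochromatic colouring}\label{sec:nae}

For the lower bound, we spend $k$ new colours on each step of the chain. A block of coordinates can override the current dictator, and merging most of that block creates a new dictator. The one-step version of this idea appears in~\cite[Example~1]{BK24}.

\begin{lemma}\label{lem:lower}
Let $r,k\geq2$, $m\geq1$, and $\ell\geq k(m+1)$. Every $\kappa$-selection for $(\NAE^r_k,\NAE^r_\ell)$ is inconsistent on some $m$-chain. Moreover, the chain can be chosen so that each $\pi_{i,i+1}$ is injective on the union of $\sel(f_i)$ and the images of all earlier selected sets.
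\end{lemma}
\begin{proof}
We may assume $\kappa\geq1$. Take disjoint sets $Z_0,\dots,Z_m$ of size $N=r(m+1)\kappa$, and one more element $a$. For $0\leq i\leq m$, the function $f_i$ has coordinates $\{a\}\cup Z_i\cup\dots\cup Z_m$. Say that $x$ \emph{nearly equals $c$} on $Z_j$ if it differs from $c$ on fewer than $N/r$ elements of $Z_j$. Since $r\geq2$, this holds for at most one $c$.

Let $f_i(x)=(j,c)$ if $j>i$ is the largest index such that $x$ nearly equals some value $c$ on $Z_j$. If there is no such $j>i$, let $f_i(x)=(i,x(a))$. This uses at most $k(m+1)\leq\ell$ colours.

Suppose that $r$ rows all receive the colour $(j,c)$. If $j=i$, they all equal $c$ at $a$. If $j>i$, they have fewer than $N$ exceptions on $Z_j$ in total, so they all equal $c$ at some element of $Z_j$. In both cases there is a constant column. Hence $f_i$ is a polymorphism.

We choose the maps $\pi_{i,i+1}$ in increasing order of $i$. Let $S$ be the union of $\sel(f_i)$ and the images of the earlier selected sets, so $|S|\leq m\kappa$. Define $\pi=\pi_{i,i+1}$ as follows.
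\begin{itemize}
\item On $\{a\}\cup Z_i\cup Z_{i+1}$, it maps the elements of $S$ injectively into $Z_{i+1}\setminus\sel(f_{i+1})$, and maps all other elements to $a$.
\item On each $Z_j$ with $j\geq i+2$, it is a permutation that moves $S\cap Z_j$ off $\sel(f_{i+1})$.
\end{itemize}
This is possible because $N\geq|S|+\kappa$. The map $\pi$ is injective on $S$, and $\pi(S)\cap\sel(f_{i+1})=\varnothing$.

It remains to check that $f_i\xrightarrow{\pi}f_{i+1}$. On each $Z_j$ with $j\geq i+2$, the tuples $y\circ\pi$ and $y$ nearly equal the same value, if any. On $Z_{i+1}$, the tuple $y\circ\pi$ nearly equals $y(a)$, because $|S|<N/r$. Hence $f_i(y\circ\pi)=f_{i+1}(y)$.
\end{proof}

For the upper bound we refine the avoiding sets of~\cite{Wro22,NVWZ25} so that every function in the chain accounts for $k$ colours. We identify the universe of $\NAE^3_k$ with $\mathbb{Z}_k$, and write $x+c$ for the tuple obtained by adding $c$ to every entry of $x$.

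Let $f\in\Pol(\NAE^3_k,\NAE^3_\ell)$, let $b$ be a colour, and let $v\in\mathbb{Z}_k$. A set $S$ of coordinates is \emph{$(b,v)$-avoiding} if $f(x)\neq b$ whenever $x$ equals $v$ on all of $S$. If $f\xrightarrow{\pi}g$, then $\pi(S)$ is $(b,v)$-avoiding for $g$. Put $M=\ell^k$ and $q=k\ell(M+1)$. A colour $b$ is \emph{$\beta$-blocked} for $f$ if there is no $v$ for which the family of $(b,v)$-avoiding sets is $(q,\beta)$-spread.

\begin{lemma}\label{lem:kcolours}
For every such $f$ and every $\beta\geq1$, there are a set $X$ of at most $q\beta+M$ coordinates and $k$ distinct $\beta$-blocked colours $b_c$, $c\in\mathbb{Z}_k$, such that $X$ is $(b_c,c+1)$-avoiding for every $c$.
\end{lemma}
\begin{proof}
For each colour $b$ that is not $\beta$-blocked, fix a value $v_b$ witnessing this. Choose $(b,v_b)$-avoiding sets $S_{b,i,e}$ of size at most $\beta$, for all such $b$, all $i\in[M+1]$, and all $e\in\mathbb{Z}_k\setminus\{0\}$, so that they are pairwise disjoint. This is possible because we need at most $q$ sets. Let $R$ be the set of remaining coordinates.

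For $i\in[M+1]$ and $P\subseteq R$, let $x_{i,P}$ equal $e$ on each $S_{b,i,e}$, equal $1$ on $P$, and equal $0$ elsewhere. Colour $(i,P)$ by the $k$-tuple $(f(x_{i,P}+c))_{c\in\mathbb{Z}_k}$. Lemma~\ref{lem:kneser}(ii) gives $x=x_{i,P}$ and $x'=x_{j,Q}$ with $i\neq j$ and $P\cap Q=\varnothing$ such that
\[
b_c:=f(x+c)=f(x'+c)\qquad\text{for all }c\in\mathbb{Z}_k,
\]
and $|R\setminus(P\cup Q)|\leq M$. The supports of $x$ and $x'$ are disjoint. So they agree exactly on the set $X$ where both are $0$, and $|X|\leq q\beta+M$.

The colours $b_c$ are distinct, since for $c\neq c'$ the rows $x+c$, $x+c$, $x+c'$ have no constant column.

Let $b$ be a colour that is not $\beta$-blocked, and let $c\in\mathbb{Z}_k$. If $v_b\neq c$, then $x+c$ equals $v_b$ on $S_{b,i,v_b-c}$. If $v_b=c$, then $x+c$ equals $v_b$ on $S_{b,j,1}$. In both cases $f(x+c)\neq b$. Hence every $b_c$ is $\beta$-blocked.

Finally, suppose that $y$ equals $c+1$ on $X$. The rows $x+c$, $x'+c$, $y$ have no constant column: the first two differ outside $X$, and the columns in $X$ are $(c,c,c+1)$. Hence $f(y)\neq b_c$.
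\end{proof}

\thmnae*
\begin{proof}
The lower bound holds by definition if $\lfloor\ell/k\rfloor=1$. Otherwise it is Lemma~\ref{lem:lower} with $m=\lfloor\ell/k\rfloor-1$.

Repeating the last row of a matrix shows that $\Pol(\NAE^r_k,\NAE^r_\ell)\subseteq\Pol(\NAE^3_k,\NAE^3_\ell)$. So for the upper bound we may take $r=3$. Let $m=\lfloor\ell/k\rfloor$, $\beta_0=1$, and $\beta_{t+1}=q\beta_t+M$. For each $f$ and $0\leq t\leq m$, apply Lemma~\ref{lem:kcolours} with $\beta_t$ to obtain a set $X_t(f)$ and a set $B_t(f)$ of $k$ colours. For each $b\in B_t(f)$ and each $v$, the family of $(b,v)$-avoiding sets is not $(q,\beta_t)$-spread; fix a blocker for it. Let $\sel(f)$ be the union of all these blockers and of all the sets $X_t(f)$. Its size is bounded in terms of $k$ and $\ell$.

Consider an $m$-chain. Since $(m+1)k>\ell$, some colour $b$ lies in both $B_i(f_i)$ and $B_j(f_j)$ with $i<j$. For some $v$, the set $X_i(f_i)$ is $(b,v)$-avoiding for $f_i$. Its image under $\pi_{i,j}$ is then $(b,v)$-avoiding for $f_j$, and has size at most $\beta_{i+1}\leq\beta_j$. So this image meets the corresponding blocker, which is contained in $\sel(f_j)$.
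\end{proof}

\subsection{Depth of promise conflict-free and linearly-ordered colouring}\label{sec:cflo}

As in~\cite{NVWZ25}, we handle both problems for $r\geq4$ through the template $(\LO^r_3,\CF^r_\ell)$. The change is that we apply Kneser's theorem twice, once to $f$ and once to its minor. Bhangale~\cite{Bha18} similarly combined monochromatic pairs from two different functions for $4$-uniform NAE colouring.

\thmcf*
\begin{proof}
By Lemma~\ref{lem:mono}, it suffices to consider $(\LO^r_3,\CF^r_\ell)$. Let $f$ be a polymorphism. Lemma~\ref{lem:kneser}(i) gives disjoint sets $P_1,P_2$ with $f(\2_{P_1})=f(\2_{P_2})$, leaving uncovered a set $X(f)$ of size at most $\ell$. It also gives pairwise disjoint sets $Q_1,\dots,Q_{r-2}$ with $f(\1_{Q_1})=\dots=f(\1_{Q_{r-2}})$, leaving uncovered a set $Y(f)$ of size at most $(r-3)\ell$. Put $\sel(f)=X(f)\cup Y(f)$.

Suppose that $f\xrightarrow{\pi}g$ and $\pi(X(f))\cap Y(g)=\varnothing$. Take the sets $P_1,P_2$ chosen for $f$ and the sets $Q_1,\dots,Q_{r-2}$ chosen for $g$, and form the matrix with rows
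\[
\2_{P_1},\quad\2_{P_2},\quad\1_{Q_1}\circ\pi,\quad\dots,\quad\1_{Q_{r-2}}\circ\pi.
\]
A column in $P_1\cup P_2$ contains exactly one $2$. A column in $X(f)$ contains no $2$ and exactly one $1$, because its image under $\pi$ lies in exactly one $Q_j$. So all columns are tuples of $\LO^r_3$. But $f$ gives one colour to the first two rows, and one colour to the other $r-2\geq2$ rows. No colour occurs exactly once, a contradiction.
\end{proof}

For $r=3$ we use the order on the colours: if two rows receive the same colour, then the third receives a larger one. Let $f\in\Pol(\LO^3_3,\LO^3_\ell)$. A set $S$ is \emph{$c$-high} if $f(\2_W)\geq c$ for every $W\supseteq S$. If $f\xrightarrow{\pi}g$, then $\pi(S)$ is $c$-high for $g$. The empty set is $0$-high, and no set is $\ell$-high.

\begin{lemma}\label{lem:high}
If the family of $c$-high sets of $f$ is $(\ell+1,\beta)$-spread, then $f$ has a $(c+2)$-high set of size at most $(\ell+1)\beta+2\ell$.
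\end{lemma}
\begin{proof}
Choose pairwise disjoint $c$-high sets $S_1,\dots,S_{\ell+1}$ of size at most $\beta$. Apply Lemma~\ref{lem:kneser}(ii) to the remaining coordinates, with the colouring $(i,P)\mapsto f(\2_{S_i\cup P})$. We obtain disjoint sets $P',Q'$ with $f(\2_{P'})=f(\2_{Q'})\geq c$, leaving uncovered a set $X$ of size at most $(\ell+1)\beta+\ell$. For every $Y\supseteq X$, the matrix with rows $\2_{P'},\2_{Q'},\1_Y$ has all its columns in $\LO^3_3$. Hence $f(\1_Y)\geq c+1$.

Next apply Lemma~\ref{lem:kneser}(i) to the coordinates outside $X$, with the colouring $U\mapsto f(\1_{X\cup U})$. We obtain disjoint sets $U,U'$ with $f(\1_{X\cup U})=f(\1_{X\cup U'})\geq c+1$, leaving uncovered a set $X'$ of size at most $\ell$. For $W\supseteq X\cup X'$, consider the rows $\1_{X\cup U},\1_{X\cup U'},\2_W$. The columns in $X$ are $(1,1,2)$, and those in $X'$ are $(0,0,2)$. Every other column consists of $1$ and $0$ in some order, followed by $0$ or $2$. All these columns have a unique maximum, so $f(\2_W)\geq c+2$. Thus $X\cup X'$ is $(c+2)$-high.
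\end{proof}

\thmlo*
\begin{proof}
(i) By Lemma~\ref{lem:mono}, we may take $k=3$. Let $m=\lfloor(\ell-1)/2\rfloor$, $\beta_0=1$, and $\beta_{t+1}=(\ell+1)\beta_t+2\ell$. For $0\leq t\leq m$, let $c_t(f)$ be the largest $c$ such that the family of $c$-high sets is $(\ell+1,\beta_t)$-spread. Lemma~\ref{lem:high} gives a $(c_t(f)+2)$-high set $H_t(f)$ of size at most $\beta_{t+1}$, so $0\leq c_t(f)\leq\ell-3$. By maximality, the family of $(c_t(f)+1)$-high sets has a blocker $T_t(f)$. Let $\sel(f)$ be the union of all the sets $H_t(f)$ and $T_t(f)$.

Consider an $m$-chain. Since $2m>\ell-3$, there is an $i$ with $c_{i+1}(f_{i+1})\leq c_i(f_i)+1$. Then $\pi_{i,i+1}(H_i(f_i))$ is $(c_{i+1}(f_{i+1})+1)$-high for $f_{i+1}$ and has size at most $\beta_{i+1}$. So it meets $T_{i+1}(f_{i+1})$.

\smallskip
(ii) Write $f(S)$ for $f(\1_S)$, and call it the colour of $S$. A function $f$ is a polymorphism if and only if, in every partition of its coordinates into $r$ possibly empty parts, the largest colour occurs exactly once.

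Let $\beta_0=\ell$ and $\beta_{t+1}=2\ell\beta_t$. For $0\leq t\leq\ell$, let $c_t(f)$ be the largest colour $c$ such that the family of sets of colour $c$ is $(2,\beta_t)$-spread. The colour $f(\varnothing)$ qualifies, so $c_t(f)$ exists. Let $T_t(f)$ be the union of one blocker for each larger colour. Then $|T_t(f)|\leq\beta_{t+1}$, and every set of size at most $\beta_t$ that is disjoint from $T_t(f)$ has colour at most $c_t(f)$. Put $\sel(f)=\bigcup_t T_t(f)$.

In an $\ell$-chain there are $i<j$ with $c_i(f_i)=c_j(f_j)=:c$. Let $\pi=\pi_{i,j}$ and $Z=\pi(T_i(f_i))$, and suppose that $Z\cap T_j(f_j)=\varnothing$. As $|Z|\leq\beta_j$, we have $f_j(Z)\leq c$. By the choice of $c$, there are sets $Y,Y'$ with $f_j(Y)=f_j(Y')=c$ such that $Z,Y,Y'$ are pairwise disjoint.

By Lemma~\ref{lem:kneser}(i), the complement of $\pi^{-1}(Z\cup Y\cup Y')$ splits into sets $P,Q,X$ with $f_i(P)=f_i(Q)$ and $|X|\leq\ell$. The set $X$ is disjoint from $T_i(f_i)$, so $f_i(X)\leq c$. Likewise $f_i(\varnothing)\leq c$. Now consider the partition
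\[
\pi^{-1}(Z),\quad\pi^{-1}(Y),\quad\pi^{-1}(Y'),\quad P,\quad Q,\quad X,
\]
padded with $r-6$ empty sets. Its largest colour under $f_i$ is $\max\{c,f_i(P)\}$, and this colour occurs at least twice. This contradiction shows that $Z$ meets $\sel(f_j)$.
\end{proof}

\subsection{Extending the lower bounds to other criteria}\label{sec:extend}

The lower bounds survive several natural relaxations of the criterion. By Lemma~\ref{lem:random}, Theorem~\ref{thm:graphs} remains true if the selection is random and only has to be consistent, on each chain, with some fixed positive probability.

The injective criterion of Banakh and Kozik~\cite{BK24} asks for consistency only on chains with the injectivity property stated in Lemma~\ref{lem:lower}. So $\lfloor\ell/k\rfloor$ is also the exact chain length that their criterion needs for NAE colouring with $r\geq3$, and it is a lower bound for graphs.

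Barto and Kozik~\cite{BK22} introduced a general type of reduction between PCSPs. A \emph{$(d,m)$-minion homomorphism} from $\Pol(\A,\B)$ to $\Pol(\A',\B')$ assigns to each $f$ a set $\xi(f)$ of at most $d$ polymorphisms of $(\A',\B')$ with the same arity as $f$. It is required that every $m$-chain has $i<j$, $g\in\xi(f_i)$, and $g'\in\xi(f_j)$ with $g\xrightarrow{\pi_{i,j}}g'$. Such a map gives a reduction from $\PCSP(\A',\B')$ to $\PCSP(\A,\B)$. No reduction of this type leads from a template of finite depth to graph colouring with many colours.

\begin{corollary}
Let $k\geq3$ and $\ell\geq k2^{k-1}$, and let $(\A',\B')$ have finite depth. Then there is no $(d,m)$-minion homomorphism from $\Pol(K_k,K_\ell)$ to $\Pol(\A',\B')$, for any $d$ and $m$.
\end{corollary}
\begin{proof}
Suppose that $\xi$ is one, and let $\sel'$ witness $\dep(\A',\B')=m'$. Put $\sel(f)=\bigcup_{g\in\xi(f)}\sel'(g)$, and enumerate each $\xi(f)$ as $\xi_1(f),\xi_2(f),\dots$. In a chain, label each pair $i<j$ by some $(a,b)$ with $\xi_a(f_i)\xrightarrow{\pi_{i,j}}\xi_b(f_j)$, or by $\bot$ if there is none. There are at most $d^2+1$ labels.

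If the chain is long enough in terms of $d,m,m'$, then Ramsey's theorem gives indices $i_0<i_1<\dots<i_{m+m'}$ all of whose pairs have the same label. This label is not $\bot$, by the definition of $\xi$; call it $(a,b)$. For $t\geq1$, the function $\xi_b(f_{i_t})$ is the minor of $\xi_a(f_{i_0})$ given by $\pi_{i_0,i_t}$. These functions therefore form a chain along the maps $\pi_{i_t,i_{t+1}}$, of length at least $m'$, and $\sel'$ is consistent on it. So $\sel$ is consistent on the original chain, contradicting Theorem~\ref{thm:graphs}.
\end{proof}

We have not determined whether $(K_k,K_\ell)$ has finite depth for $2k\leq\ell<k2^{k-1}$. The bound of~\cite{KOWZ23} lies in this range when $k\geq6$. Nor have we determined whether graph colouring satisfies the injective criterion, as the maps in Section~\ref{sec:graphs} are far from injective. Among the hypergraph templates considered here, the cases in which we leave finiteness of the depth undecided for large $\ell$, apart from the tractable $(\CF^4_2,\CF^4_\ell)$, are $(\LO^r_2,\LO^r_\ell)$ with $r\in\{3,4,5\}$.

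{\small
\begin{thebibliography}{FNOTW25}

\bibitem[AFL86]{AFL86}
N.~Alon, P.~Frankl, and L.~Lov\'asz.
The chromatic number of Kneser hypergraphs.
\emph{Trans. Am. Math. Soc.}, 298(1):359--370, 1986.

\bibitem[BBB21]{BBB21}
L.~Barto, D.~Battistelli, and K.~M. Berg.
Symmetric promise constraint satisfaction problems: Beyond the Boolean case.
In \emph{Proc. STACS'21}, 2021. arXiv:2010.04623.

\bibitem[BBKO21]{BBKO21}
L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al.
Algebraic approach to promise constraint satisfaction.
\emph{J. ACM}, 68(4):28:1--28:66, 2021.

\bibitem[BBN26]{BBN26}
D.~Banakh, A.~Barsukov, and T.-V. Nakajima.
Towards infinite PCSP: a dichotomy for monochromatic cliques, 2026. arXiv:2605.09815.

\bibitem[Bha18]{Bha18}
A.~Bhangale.
NP-hardness of coloring 2-colorable hypergraph with poly-logarithmically many colors.
In \emph{Proc. ICALP'18}, 2018.

\bibitem[BK22]{BK22}
L.~Barto and M.~Kozik.
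Combinatorial gap theorem and reductions between promise CSPs.
In \emph{Proc. SODA'22}, 2022.

\bibitem[BK24]{BK24}
D.~Banakh and M.~Kozik.
Injective hardness condition for PCSPs.
In \emph{Proc. LICS'24}, 2024. arXiv:2405.10774.

\bibitem[BW\v{Z}21]{BWZ21}
A.~Brandts, M.~Wrochna, and S.~\v{Z}ivn\'y.
The complexity of promise SAT on non-Boolean domains.
\emph{ACM Trans. Comput. Theory}, 13(4):26:1--26:20, 2021.

\bibitem[DRS05]{DRS05}
I.~Dinur, O.~Regev, and C.~Smyth.
The hardness of 3-uniform hypergraph coloring.
\emph{Combinatorica}, 25(5):519--535, 2005.

\bibitem[FMW26]{FMW26}
Y.~Fei, D.~Minzer, and S.~Wang.
On the hardness of 4-to-1 games with perfect completeness, 2026. arXiv:2610.12378.

\bibitem[FNOTW25]{FNOTW25}
M.~Filakovsk\'y, T.-V. Nakajima, J.~Opr\v{s}al, G.~Tasinato, and U.~Wagner.
Hardness of linearly ordered 4-colouring of 3-colourable 3-uniform hypergraphs.
\emph{ACM Trans. Comput. Theory}, 2025. arXiv:2312.12981.

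\bibitem[KOW\v{Z}23]{KOWZ23}
A.~Krokhin, J.~Opr\v{s}al, M.~Wrochna, and S.~\v{Z}ivn\'y.
Topology and adjunction in promise constraint satisfaction.
\emph{SIAM J. Comput.}, 52(1), 2023. arXiv:2003.11351.

\bibitem[KV25]{KV25}
A.~Krokhin and D.~Vagnozzi.
Approximating 1-in-3 SAT by linearly ordered hypergraph 3-colouring is NP-hard, 2025. arXiv:2508.14606.

\bibitem[Lov78]{Lov78}
L.~Lov\'asz.
Kneser's conjecture, chromatic number, and homotopy.
\emph{J. Comb. Theory, Series A}, 25(3):319--324, 1978.

\bibitem[NVW\v{Z}25]{NVWZ25}
T.-V. Nakajima, Z.~Verwimp, M.~Wrochna, and S.~\v{Z}ivn\'y.
Complexity of approximate conflict-free, linearly-ordered, and nonmonochromatic hypergraph colourings.
In \emph{Proc. ICALP'25}, 2025. Full version: arXiv:2501.12062.

\bibitem[N\v{Z}23]{NZ23}
T.-V. Nakajima and S.~\v{Z}ivn\'y.
Linearly ordered colourings of hypergraphs.
\emph{ACM Trans. Comput. Theory}, 2023. arXiv:2204.05628.

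\bibitem[Ope26]{OAI26}
OpenAI.
Hardness of finding large independent sets in three-colorable graphs.
Preprint, 24 September 2026. \url{https://github.com/openai/math}.

\bibitem[Wro22]{Wro22}
M.~Wrochna.
A note on hardness of promise hypergraph colouring, 2022. arXiv:2205.14719.

\end{thebibliography}
}
\end{document}
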